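# How Far Does a Compensated Weight Travel? Sharp Bounds for Kernelized Online AUC Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*— The kernelized online imbalanced learning (KOIL) algorithm of Hu *et al.* keeps two buffers of size $N$ and compensates for each removed support vector by adding its weight to the nearest one that remains. The recipient is removed in turn, so every weight performs a walk. In this paper, we ask how far this walk goes, and we determine its exact worst-case growth rate for independent and identically distributed streams. First, we prove that in every reproducing kernel Hilbert space, the length scale of the walk grows by essentially at most a factor of $\sqrt2$ per transfer. Second, under reservoir sampling, a weight placed at time $m$ has moved on average $O((n/m)^{\sqrt2-1})$ nearest-neighbor distances by time $n$, and this exponent is optimal. Third, the total compensation error under reservoir sampling is therefore bounded uniformly in the length and imbalance of the stream, which yields a regret bound whose slope vanishes as the budget grows. Fourth, first-in-first-out buffers have a sharp threshold. With learning rate $\eta$, a comparable error bound holds when $\eta N>0.738\ldots$ and fails below this value. When the learning rate tends to zero, the model collapses to one support vector per class.**

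***Index Terms*— Area under the ROC curve (AUC) maximization, budget, kernel, nearest-neighbor walk, reservoir sampling.**

## I. Introduction

An online kernel classifier with bounded memory must discard support vectors. The KOIL algorithm of Hu *et al.* [6], [7] chooses them by reservoir sampling (RS) or by the first-in-first-out (FIFO) rule. It then hands the discarded weight to the most similar stored sample of the same class. The resulting policies are called RS++ and FIFO++. In the experiments of [7], both perform almost as well as an unlimited buffer.

The justification given in [7] is that a single transfer is short. However, a weight is transferred again whenever its holder is removed. This raises the question studied here: *how far does a compensated weight end up from the sample that earned it?* Three features make the question difficult.

1) *Atypical Recipients:* A recipient is selected as a nearest neighbor. Most of the weight may enter a region of tiny probability, about which the average nearest-neighbor distance says little.
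2) *Compounding Errors:* The triangle inequality allows the displacement to double at each transfer. Under RS++, doubling is just enough to make the average over the stream diverge.
3) *Memory:* Each transfer reveals an empty ball, which biases all later transfers until the buffer has been renewed.

We answer the question for independent and identically distributed (i.i.d.) streams, with no assumption on dimension, density, or smoothness. Our contributions are as follows.

1) We find a potential for nearest-neighbor walks in Hilbert space that accounts for their memory and replaces the factor $2$ by $\sqrt2$.
2) We determine the exact worst-case growth exponent of the $p$th moment of the displacement, for every $p\in[1,2]$ and for both policies.
3) We bound the compensation error of RS++ uniformly in time. This gives a regret bound for the compensated algorithm, a problem left open in [7], in the i.i.d. case.
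4) We locate the exact threshold between stable and unstable learning rates for FIFO++. Thus, two policies that look alike in experiments behave very differently on long streams.

## II. Related Work

The relevant work lies in online AUC maximization, budgeted kernel learning, and stochastic geometry.

Zhao *et al.* [13] used reservoir sampling [11] for online AUC maximization, and Kar *et al.* [8] analyzed pairwise learning with finite buffers. In these works, the buffer supplies comparison samples and no weight is transferred. For KOIL, the regret theorems in [7] concern the update without compensation. For the compensated update, Hu *et al.* report a bound proportional to the horizon and ask for a tighter one.

In budgeted kernel learning, Wang *et al.* [12] bound the regret of removal, projection, and merging in terms of the errors that these operations incur. Zhao *et al.* [14] use random removal with unbiased rescaling. Li and Liao [10] obtain data-dependent trade-offs between memory and regret, and they move a gradient to the nearest stored sample only after checking that the distance is small. The transfers in KOIL are neither unbiased nor checked, so their size must be derived from the sampling process.

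The closest mathematical result is due to Aldous [1, Prop. 4]. He deletes the points of a homogeneous planar Poisson process at random, merges each into its nearest neighbor, and shows that the displacement is comparable to the current spacing. His proof uses homogeneity and planar geometry, and deleted points are not replaced. A related process is the greedy walk, which always moves to the nearest unvisited point [2], [3]. It has also been studied for inhomogeneous intensities on the line [4]. We borrow from [1] and [3] the device of recording the explored region. Our potential also uses the classical inequality $\mathbb E\|X-X'\|^2\le2\mathbb E\|X\|^2$ for i.i.d. vectors in a Hilbert space.

We know of no earlier displacement bound of this kind that holds for all distributions, or that identifies the worst-case exponent.

## III. Compensation as a Nearest-Neighbor Walk

### A. Notations and Problem Definition

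Let $K$ be a measurable positive semidefinite kernel with $K(\mathbf x,\mathbf x)=1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Write $\phi(\mathbf x)=K(\mathbf x,\cdot)$. The most similar sample is then the nearest one in $\mathcal H$, and all distances between features are at most $2$.

The samples $(\mathbf x_t,y_t)$ are i.i.d., and both labels $\pm1$ have positive probability. Each sample carries an independent uniform *mark* in $[0,1]$. Ties in distance go to the smaller mark.

Fix a budget $N$, a neighbor count $1\le k\le N$, a penalty $C>0$, and learning rates $\eta_t\in(0,1]$. Put $G=Ck$. Let $\mathcal N_t$ contain the $k$ stored samples of label $-y_t$ nearest to $\mathbf x_t$, or all of them if there are fewer. The localized risk of [7] is

$$\hat{\mathcal L}_t(f)=\frac12\|f\|^2+C\sum_{i\in\mathcal N_t}\big[1-y_t(f(\mathbf x_t)-f(\mathbf x_i))\big]_+ .$$

Let $V_t\subseteq\mathcal N_t$ index the hinge terms that are positive at $f_{t-1}$. Following [7, Eq. (8) and Algorithm 3], trial $t$ has three stages.

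1) All weights are multiplied by $1-\eta_t$.
2) The new sample receives the weight $\eta_tCy_t|V_t|$, and each member of $V_t$ receives an additional $-\eta_tCy_t$. We call these amounts *deposits*.
3) The new sample joins the buffer of its class. If there are now $N+1$ samples, one is removed, and its weight is added to the nearest of the other $N$.

FIFO++ removes the oldest sample. At the $n$th arrival of a class, RS++ removes each previously stored sample with probability $1/n$, and otherwise removes the new one.

The decision function $f_t$ is the weighted sum of the stored features, with $f_0=0$. The weights in a buffer share one sign, and the two buffers have the same total absolute weight, which is at most $G$.

Leaving the same deposits where they were made would give the function $\bar f_t$ defined by $\bar f_0=0$ and

$$\bar f_t=(1-\eta_t)\bar f_{t-1}-\eta_tg_t,\qquad g_t=-Cy_t\sum_{i\in V_t}\big(\phi(\mathbf x_t)-\phi(\mathbf x_i)\big).$$

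The *compensation error* is $\Delta_t=\|f_t-\bar f_t\|$.

### B. Displacement of a Weight

Removals and recipients do not depend on the weights, so we may study one class at a time. Its $n$th arrival is called *step* $n$. The *item* $Z_n$ consists of the feature and the mark of that arrival, and norms refer to the feature. The items are i.i.d. with some law $\nu$.

Let $S_n$ be the set of indices stored after step $n$. Place a weight on an index $a\in S_{m-1}\cup\{m\}$ just before the removal at step $m$. Its *displacement* $D_{m,n}(a)$ is the distance from $Z_a$ to the item that holds it after step $n\ge m$. Each transfer is called a *hop*.

Our unit of length is a nearest-neighbor distance. With $\operatorname{ball}(z,r)$ denoting a closed ball, put

$$\delta_x^2=\mathbb E\int_0^2 2r\,e^{-x\nu(\operatorname{ball}(Z_1,r))}\,dr,\qquad \delta=\delta_{N/4}.\tag{1}$$

Thus, $\delta_x$ is the root-mean-square distance from an item to the nearest of $\mathrm{Poisson}(x)$ other items, where the distance to the empty set is $2$. It is nonincreasing in $x$, and

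$$\delta^2\ge4e^{-N/4}.\tag{2}$$

By separability and dominated convergence, $\delta\to0$ as $N\to\infty$ for every $\nu$. If the features can be partitioned into $O(r^{-d})$ cells of diameter at most $r$ for each $r\le 2$, where $d>2$, then the exponential in (1) has mean $O(r^{-d}/x)$, so $\delta=O(N^{-1/d})$. This covers the Gaussian kernel on a bounded subset of $\mathbb R^d$. When both classes are involved, $\delta$ denotes the larger of their two values.

We measure the *age* $u$ of a weight in buffer renewals, as defined in Table I. The variable $W$ in the table describes the remaining lifetime of a randomly chosen stored item when $N$ is large. For $p\in[1,2]$, define $\kappa_p>0$ by

$$2^{p/2}\,\mathbb E\,e^{-\kappa_pW}=1.\tag{3}$$

**TABLE I. Ages and Growth Exponents**

| Policy | Age $u$ | Law of $W$ | Equation (3) | $\kappa_1$ | $\kappa_2$ |
|---|---|---|---|---|---|
| RS++ | $\ln(n/m)$ | Exponential, mean $1$ | $\kappa=2^{p/2}-1$ | $\sqrt2-1$ | $1$ |
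| FIFO++ | $(n-m)/N$ | Uniform on $[0,1]$ | $\kappa=2^{p/2}(1-e^{-\kappa})$ | $0.738\ldots$ | $1.593\ldots$ |

## IV. Displacement Analysis

In this section, we show that $\kappa_p$ is the exact worst-case exponent. We begin with two auxiliary results.

Given an item $y$, order all items by their distance to $y$ and then by their marks. Let $B(y,z)$ be the set of items that precede $z$. For a finite measure $\lambda\ll\nu$, define

$$P_{y,\lambda}(dz)=e^{-\lambda(B(y,z))}\lambda(dz),\qquad \Phi(y,\lambda)=\int_0^2 2r\,e^{-\lambda(\operatorname{ball}(y,r))/2}\,dr.$$

The subprobability measure $P_{y,\lambda}$ is the law of the first point of a Poisson process of intensity $\lambda$. The potential $\Phi(y,\lambda)$ is the mean squared distance from $y$ to a Poisson process of *half* that intensity. It is nonincreasing in $\lambda$.

*Lemma 1:* For every $y$ and $\lambda$,

$$\int\|z-y\|^2\,P_{y,\lambda}(dz)\le\Phi(y,\lambda),\tag{4}$$

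$$\int\Phi\big(z,\lambda|_{B(y,z)^c}\big)\,P_{y,\lambda}(dz)\le2\,\Phi(y,\lambda).\tag{5}$$

Inequality (5) controls the potential at the new position even after the whole explored ball has been deleted. To apply it to a buffer of fixed size, we use the following notion.

A *schedule* consists of an index $a_0$ and sets $A_1,A_2,\ldots$ of $N$ indices each. The set $A_j$ is a deterministic function of the previously visited indices $a_0,\ldots,a_{j-1}$ and contains none of them. An index in $A_{j+1}\setminus A_j$ belongs to no earlier set. The walk chooses $a_j\in A_j$ so that $Z_{a_j}$ is nearest to $Z_{a_{j-1}}$. Write $L_j=\|Z_{a_j}-Z_{a_{j-1}}\|$, with $L_j^0=1$.

*Lemma 2:* For every schedule, $1\le j\le N/2$, and $p\in[0,2]$,

$$\mathbb E L_j^p\le(1-j/N)^{-j}\,2^{p(j-1)/2}\,\delta^p.\tag{6}$$

For the FIFO schedule $A_i=\{a_{i-1}+1,\ldots,a_{i-1}+N\}$ and every $\kappa>0$,

$$\mathbb E\big[L_j^p\,e^{-\kappa(a_{j-1}-a_0)/N}\big]\le(1-j/N)^{-j}\big(2^{p/2}\omega(\kappa)\big)^{j-1}\delta^p,\tag{7}$$

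where $\omega(\kappa)=(1-e^{-\kappa})/\kappa$.

Appendixes A and B prove these lemmas. We can now state the displacement bound and its converse.

*Theorem 1:* Let $p\in[1,2]$. Condition on any removal decisions at steps $1,\ldots,m$, and let $a\in S_{m-1}\cup\{m\}$. Under RS++, there is a universal constant $c$ such that

$$\mathbb E\,D_{m,n}(a)^p\le c\,(n/m)^{2^{p/2}-1}\,\delta^p.$$

Under FIFO++, for every $\kappa>\kappa_p$, there is a constant $c_{p,\kappa}$ such that

$$\mathbb E\,D_{m,n}(a)^p\le c_{p,\kappa}\,e^{\kappa(n-m)/N}\,\delta^p.$$

The constants do not depend on the kernel, the distribution, $N$, $m$, or $n$.

*Theorem 2:* Fix either policy, $p\in[1,2]$, and $u\ge0$. For every sufficiently large $N$, there is a finitely supported distribution on a Euclidean space with the following property. With the Gaussian kernel, let $D$ be the displacement of the weight removed at step $N+1$, measured at the last step at which its age is at most $u$. Then

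$$\mathbb E D^p\ge\tfrac1{10}\,e^{\kappa_pu}\,\delta^p.$$

The proofs are in Appendixes C and D. We add three remarks.

1) Give every item unit weight under RS++, and average Theorem 1 over $m\le n$. For $p<2$, the $p$-Wasserstein distance between the normalized buffer and the empirical distribution of the entire stream has $p$th moment at most $c\delta^p/(2-2^{p/2})$, for every $n$.
2) Hilbert geometry is essential. The squared Euclidean distances in Appendix D form a tree metric with the same nearest neighbors. In that metric, the same proof gives the exponent $2^p-1$ for RS++. The mean displacement then has order $n/m$, whose average over $m$ is unbounded.
3) The examples in Theorem 2 have high dimension. Smaller exponents may hold in a fixed dimension.

## V. Regret Analysis of KOIL With RS++

We now return to the labeled stream. The regret charges each decision function before it is updated:

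$$R_T=\sum_{t=1}^T\hat{\mathcal L}_t(f_{t-1})-\inf_{f\in\mathcal H}\sum_{t=1}^T\hat{\mathcal L}_t(f).$$

*Theorem 3:* Suppose that KOIL uses RS++ and that $1/\eta_{t+1}-1/\eta_t\le1$ for all $t$. There is a universal constant $c$ such that

$$\sup_T\big(\mathbb E\Delta_T^2\big)^{1/2}\le c\,G\sqrt{N/k}\;\delta.\tag{8}$$

In particular, for $\eta_t=1/t$,

$$\mathbb E R_T\le8G^2(1+\ln T)+4c\,G^2\sqrt{N/k}\;\delta\,T.\tag{9}$$

The proof is in Appendix E. Several comments follow.

1) The hypothesis covers constant rates and the rates $t^{-b}$ with $0<b\le1$. The class proportions do not enter the bounds.
2) For fixed $N$, (9) still has a linear term. If $k$ is proportional to $N$, as in the empirical recommendation $k\approx N/10$ of [7], its slope is $O(G^2\delta)$. For fixed $G$ and any fixed distribution, the regret is then $o(T)$ for every budget $N=N(T)\to\infty$. We do not claim that (9) is optimal among all budgeted algorithms.
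3) Some assumption on the order of the stream is necessary for (8). Take $G<1/4$ and $\eta_t=1/t$. Present $N$ positive copies of $\mathbf x$, a long run of negatives, and an equally long run of positive copies of $\mathbf x'$. The negatives deposit a weight of about $G/2$ on $\mathbf x$. For sufficiently long runs, this weight moves to $\mathbf x'$, however large $N$ is.

## VI. KOIL With FIFO++

Under FIFO++, displacement can grow exponentially with elapsed time, while a constant learning rate discounts old weights exponentially. Let

$$\beta^*=0.738\ldots$$

be the positive solution of $\beta=\sqrt2\,(1-e^{-\beta})$.

*Theorem 4:* Suppose that KOIL uses FIFO++.

1) For every $\beta>\beta^*$, there is a constant $c_\beta$ such that every constant rate $\eta$ with $\eta N\ge\beta$ satisfies
$$\sup_T\mathbb E\Delta_T\le c_\beta\,G\,(N/k)\,\delta.$$
2) Fix $0<\beta<\beta^*$, $G>0$, and $\alpha\in(0,1]$. Take $\eta=\beta/N$ and $k=\lceil\alpha N\rceil$. Then $\mathbb E\Delta_T/(G\delta)$ is unbounded over $N$, $T$, and distributions, even for the Gaussian kernel.
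3) Suppose that $\eta_t\to0$. For every distribution and fixed $N$, the expected absolute weight outside the heaviest support vector of each buffer tends to zero.

The proof is in Appendix F. The benchmark experiments of [7] use $\eta N=1$, which lies on the stable side of the threshold. Our constants are not optimized and do not predict the numerical errors in those experiments.

Part 3 says that $f_T$ approaches the set of functions $w(\phi(\mathbf x^+)-\phi(\mathbf x^-))$. For the Gaussian kernel, a nonzero function of this form has a hyperplane as its decision boundary.

## VII. Conclusion

We determined the worst-case rate at which nearest-neighbor compensation displaces weights in an i.i.d. stream. Hilbert geometry limits the growth to a factor of $\sqrt2$ per hop, and the buffer policy determines how often hops occur. Reservoir sampling makes them rare enough for an error bound that is uniform in time. FIFO needs a sufficiently large learning rate, with a threshold at $\eta N=\beta^*$.

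Three questions remain open: the behavior exactly at the threshold, the exponents for $p>2$, and the exponents for adversarially ordered streams.

## Appendix A
## Proof of Lemma 1

*Proof:* We use the coloring theorem and the Mecke equation for Poisson processes [9]. Take a Poisson process of intensity $\lambda$, and color each point red or blue by a fair coin. The two colors form independent Poisson processes of intensity $\lambda/2$.

When the process is nonempty, let $Z$ be its first point in the order defined by $y$. The distance from $y$ to $Z$ is at most the distance from $y$ to the red process. This gives (4).

Given $Z=z$ and its color, the points of the *other* color form a Poisson process of intensity $\frac12\lambda|_{B(y,z)^c}$. Hence, the left side of (5) is the expected squared distance from $Z$ to the other color, counted as zero if the whole process is empty.

Adjoin a unit vector $e$ orthogonal to $\mathcal H$. Let $X$ be the vector from $y$ to the first red point, or $2e$ if there is no red point. Define $X'$ in the same way for blue. Then $X$ and $X'$ are i.i.d., and $\mathbb E\|X\|^2=\Phi(y,\lambda)$.

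If both colors occur, $Z$ is one of their two first points, so its distance to the other color is at most $\|X-X'\|$. If exactly one color occurs, that distance is $2\le\|X-X'\|$. The left side of (5) is therefore at most

$$\mathbb E\|X-X'\|^2=2\Phi(y,\lambda)-2\|\mathbb EX\|^2\le2\Phi(y,\lambda).\qquad\square$$

## Appendix B
## Proof of Lemma 2

*Proof:* Put $\theta=1-j/N\ge1/2$, and condition on $Z_{a_0}=z_0$. For a possible path $(a_i,z_i)_{i\le j}$, define

$$B_i=B(z_{i-1},z_i),\qquad U_{b,i}=\bigcup_{l<i:\ b\in A_l}B_l,\qquad \lambda_i=\sum_{b\in A_i}\nu|_{U_{b,i}^c}.$$

Here, $U_{b,i}$ is the region from which item $b$ has been excluded before hop $i$. Both $U_{b,i}$ and $\lambda_i$ depend only on the path before that hop.

Up to null sets, the walk follows this path exactly when each item in $A_i\setminus\{a_i\}$ avoids $B_i$, for every $i\le j$. By independence, the law of the path is

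$$\prod_{i=1}^j\mathbb I[z_i\notin U_{a_i,i}]\,\nu(dz_i)\prod_{b\notin\{a_1,\ldots,a_j\}}\big(1-\nu(U_{b,j+1})\big).\tag{10}$$

Each point of $B_1\cup\cdots\cup B_j$ lies in $U_{b,j+1}$ for at least $N$ indices $b$, and at most $j$ of these are visited. Consequently,

$$\sum_{b\notin\{a_1,\ldots,a_j\}}\nu(U_{b,j+1})\ge\theta\sum_b\nu(U_{b,j+1})=\theta\sum_{i=1}^j\lambda_i(B_i).$$

The equality holds because $U_{b,j+1}$ is the disjoint union of the sets $B_i\setminus U_{b,i}$ over those $i$ with $b\in A_i$.

Using $1-x\le e^{-x}$, we bound (10) by $\theta^{-j}\prod_{i\le j}Q_i(a_i,dz_i)$, where

$$Q_i(a,dz)=\theta\,\mathbb I[a\in A_i,\ z\notin U_{a,i}]\,e^{-\theta\lambda_i(B(z_{i-1},z))}\,\nu(dz).$$

These kernels satisfy

$$\sum_aQ_i(a,dz)=P_{z_{i-1},\theta\lambda_i}(dz).\tag{11}$$

Next, whichever index is chosen at hop $i$,

$$\lambda_{i+1}\ge\lambda_i|_{B_i^c}.\tag{12}$$

Indeed, the contribution of each retained index is restricted to $B_i^c$. Each departing index is replaced by a new one, which contributes all of $\nu$.

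Put $\Psi_i=\Phi(z_{i-1},\theta\lambda_i)^{p/2}$. Lemma 1, (11), (12), and Hölder's inequality give

$$\sum_a\int\Psi_{i+1}\,Q_i(a,dz)\le2^{p/2}\Psi_i,\qquad \sum_a\int\|z-z_{j-1}\|^p\,Q_j(a,dz)\le\Psi_j.$$

Integrating backward bounds $\mathbb EL_j^p$ by $\theta^{-j}2^{p(j-1)/2}\mathbb E\Psi_1$. Since $\lambda_1=N\nu$, we have $\mathbb E\Psi_1\le\delta_{\theta N/2}^p\le\delta^p$. This proves (6).

For the FIFO schedule, $U_{a,i}$ decreases as $a$ increases in $A_i$. For each $z$, the indices with $z\notin U_{a,i}$ therefore form a final segment of $A_i$, and $Q_i$ gives them equal weight. The average of the decreasing function $e^{-\kappa(a-a_{i-1})/N}$ over a final segment is at most

$$\frac1N\sum_{l=1}^Ne^{-\kappa l/N}\le\omega(\kappa).$$

It follows that

$$\sum_ae^{-\kappa(a-a_{i-1})/N}Q_i(a,dz)\le\omega(\kappa)\,P_{z_{i-1},\theta\lambda_i}(dz).$$

The upper bound on $\Psi_{i+1}$ supplied by (12) does not depend on $a$. Each of the first $j-1$ integrations thus gains the factor $\omega(\kappa)$, which proves (7). $\square$

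## Appendix C
## Proof of Theorem 1

*Proof:* Write $D=D_{m,n}(a)$ and $\gamma=2^{p/2}$.

*1) Large Ages:* Given all removal decisions, each transfer joins an item to the nearest of $N$ independent items. Since $(1-x)^N\le e^{-Nx}$, its root-mean-square length is at most $\delta_N\le\delta$.

Let $M$ count the steps in $(m,n]$ that remove a previously stored item. Under FIFO++, $M\le Nu$. Under RS++, $M$ is a sum of independent Bernoulli variables with $\mathbb EM\le Nu$. The weight can move only at these steps and at step $m$. Minkowski's inequality gives

$$(\mathbb ED^2)^{1/2}\le\big(\mathbb E(1+M)^2\big)^{1/2}\delta\le(2+Nu)\,\delta.$$

If $N<6$ or $u>\sqrt N/32$, the right side is at most $(2+6u+1024u^3)\delta\le c'e^{u/3}\delta$ for a universal $c'$. This suffices because $\kappa_p\ge p/3$ for both policies.

From now on, assume $N\ge6$ and $u\le\sqrt N/32$. We use the bound

$$(1-j/N)^{-j}\le\min\{e^{2j^2/N},\,2^j\},\qquad j\le N/2.$$

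*2) RS++:* Generate the decisions at steps $t>\max\{m,N\}$ as follows. Draw independent Bernoulli variables $\xi_t$ with means $1/t$. If $\xi_t=1$, remove the current holder of the weight. Otherwise, with probability $(N-1)/(t-1)$, remove a uniformly chosen other stored index, and with the remaining probability remove the new item. This has the law of RS++.

Condition on all these auxiliary variables, which are independent of the items. The number $J$ of hops is now fixed, and the buffers at the hop times form a schedule. If $J\le N/2$, then (6) with $p=2$ and Minkowski's inequality bound the conditional second moment of $D$ by

$$\Big(\sum_{j\le J}e^{j^2/N}2^{(j-1)/2}\Big)^2\delta^2\le6\,e^{2J^2/N}\,2^J\delta^2.$$

Here, $e^{2J^2/N}$ is at most $e^2$ when $J\le\sqrt N$, and at most $e^{2J-\sqrt N}$ when $\sqrt N<J\le N/2$. If $J>N/2$, then (2) gives $D^2\le4\le2^J\delta^2$. By Jensen's inequality, in all cases,

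$$\mathbb E[D^p\mid J]\le6\gamma^J\big(e^2+e^{2J-\sqrt N}\big)\delta^p.$$

Since $J\le1+\sum_{t\le n}\xi_t$, we have $\mathbb Ex^J\le xe^{(x-1)u}$ for $x\ge1$. Apply this with $x=\gamma$ and with $x=\gamma e^2<15$ to obtain

$$\mathbb ED^p\le12e^2\big(e^{(\gamma-1)u}+e^{14u-\sqrt N}\big)\delta^p\le24e^2\,e^{(\gamma-1)u}\,\delta^p.$$

*3) FIFO++:* Hop $j$ occurs at step $a_{j-1}+N$. Let $H_j$ be the event that it occurs by step $n$. Since $a_0+N\ge m$, this event implies $a_{j-1}-a_0\le Nu$. For $j\le j_*:=\lfloor N/2\rfloor$ and any $\kappa'>0$, (7) gives

$$\mathbb E\big[L_j^p\,\mathbb I[H_j]\big]\le e^{\kappa'u}(1-j/N)^{-j}\big(\gamma\omega(\kappa')\big)^{j-1}\delta^p.\tag{13}$$

For $j\le\sqrt N$, take $\kappa'=\kappa$. The right side is at most $e^{2+\kappa u}(\gamma\omega(\kappa))^{j-1}\delta^p$, where $\gamma\omega(\kappa)<1$.

For $\sqrt N\le j\le j_*$, take $\kappa'=16$. Since $e^{16u}\le2^j$ and $\omega(16)\le1/16$, the right side is at most $8\cdot2^{-j}\delta^p$.

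Finally, $j_*\ge\sqrt N$, so (13) with $p=0$ and $\kappa'=16$ gives $\Pr(H_{j_*})\le16\cdot4^{-j_*}\le32\cdot2^{-N}$. Hence, $2^p\Pr(H_{j_*})\le32\delta^p$ by (2). Apply Minkowski's inequality to

$$D\le\sum_{j\le j_*}L_j\,\mathbb I[H_j]+2\,\mathbb I[H_{j_*}]$$

and sum the two geometric series. $\square$

## Appendix D
## Proof of Theorem 2

*Proof:* Choose an integer $R$ such that all steps under consideration are at most $RN$. Fix a depth $h$ and $\epsilon>0$. All parameters below are fixed before $N\to\infty$.

*1) The Distribution:* Take a rooted tree of depth $h$ in which each node of depth $j-1$ has $b_j$ children. Give the nonroot nodes orthonormal vectors $\mathbf e_v$. For the node $v$ reached by the path $v_1,\ldots,v_j=v$, put

$$\mathbf x_v=\sum_{i=1}^j\sqrt{2^i+1}\;\mathbf e_{v_i}.$$

This point has probability $q_j/(b_jN)$, where $q_j\ge1$. The remaining probability is shared equally by $N^3$ *cloud points* $2\mathbf e$, in further orthonormal directions.

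Multiply all points by $\sigma$, and use $K(\mathbf x,\mathbf x')=e^{-|\mathbf x-\mathbf x'|^2/2}$. Feature distance is increasing in Euclidean distance. For $\sigma$ small enough in terms of $h$, an unscaled squared distance $s$ becomes a squared feature distance between $\sigma^2s/2$ and $\sigma^2s$. The tree has probability $O(1/N)$, so

$$\delta^2\le8\sigma^2+o(1)\le9\sigma^2.$$

*2) A Good Event:* Let $\mathcal G$ be the event that both of the following hold:

- Every nonleaf node, including the root, has a child in every buffer from step $N$ to step $RN$.
- No point occurs twice in the first $RN$ steps.

We choose $q_1,b_1,q_2,b_2,\ldots$ in this order. Under FIFO++, every buffer contains one of $O(R)$ fixed blocks of $\lfloor N/2\rfloor$ items. Under RS++, with probability tending to one, at least $N/(2R)$ of the first $N$ items survive through step $RN$, and their indices are independent of their values. In either case, a large $q_j$ makes the first condition arbitrarily likely for all nodes of depth $j-1$.

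The expected number of repeated pairs at depth $j$ is at most $R^2q_j^2\,b_1\cdots b_{j-1}/b_j$, which is small for large $b_j$. Repetitions in the cloud have probability $O(1/N)$. We may thus arrange that $\Pr(\mathcal G)\ge1-\epsilon$ for large $N$, and that $\sum_je^{-q_j}\le\epsilon$.

*3) The Walk Descends:* We compare unscaled squared distances. A cloud point is at squared distance $7$ from a node of depth $1$, and at least $8$ from all other points. For a node $v$ of depth $1\le j<h$, the squared distances are as follows:

- Its children are at $2^{j+1}+1$, and its other descendants are farther away.
- A node whose path first differs from that of $v$ at depth $i\le j$ is at squared distance at least $(2^i+1)+\sum_{l=i}^j(2^l+1)\ge2^{j+1}+2$.
- A cloud point is at $2^{j+1}+2+j$.

On $\mathcal G$, a weight that starts in the cloud therefore descends one level at each of its first $h$ hops. It cannot stay at or return to a visited node, because the only copy of that node has been removed. After $1\le j\le h$ hops, its displacement is at least $\sigma2^{j/2}$. The initial item lies in the cloud with probability $1-o(1)$.

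*4) The Number of Hops:* Let $W_1,W_2,\ldots$ be independent copies of $W$, and put

$$J_u=\min\{j:W_1+\cdots+W_j>u\}.$$

Under RS++, the number of hops is $1+\sum_t\xi_t$. It converges in law to $1+\mathrm{Poisson}(u)$, which is the law of $J_u$.

Under FIFO++, a descending walk chooses the child with the smallest mark among the next $N$ items. After time is divided by $N$, the marked arrival processes of the finitely many nodes converge jointly to independent homogeneous Poisson processes. The choices of the walk are almost surely continuous functions of these processes. In the limit, each hop inspects processes that have not been inspected before. Given that the window is nonempty, its smallest mark has a uniform position. The first $h$ waiting times can thus be coupled with $W_1,\ldots,W_h$, outside an event of probability at most $\sum_je^{-q_j}\le\epsilon$.

For both policies, with $\gamma=2^{p/2}$, we obtain

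$$\liminf_{N\to\infty}\mathbb ED^p\ge\sigma^p\big(\mathbb E\big[\gamma^{J_u}\,\mathbb I[J_u\le h]\big]-2\epsilon\gamma^h\big).\tag{14}$$

By (3), $\gamma^je^{-\kappa_p(W_1+\cdots+W_j)}$ is a martingale of mean one. Up to time $J_u$, it is dominated by $\gamma^{J_u}$, which is integrable because $\Pr(J_u>j)\le u^j/j!$. Optional stopping yields

$$\mathbb E\gamma^{J_u}\ge e^{\kappa_pu}.\tag{15}$$

Choose $h$ large and then $\epsilon$ small, so that the right side of (14) is at least $0.95\,\sigma^pe^{\kappa_pu}$. The theorem follows from $\delta^p\le9\sigma^p$. $\square$

## Appendix E
## Proof of Theorem 3

*Proof:* Put $w_s=\eta_s\prod_{t=s+1}^T(1-\eta_t)$. These numbers sum to at most one, and the hypothesis makes them nondecreasing in $s$.

For each deposit made in class $y$ at trial $s$, multiply its absolute value by its displacement at trial $T$. Let $X_{s,y}$ be the sum of these products divided by $\eta_s$. Then

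$$\Delta_T\le\sum_{s=1}^Tw_s\,(X_{s,+1}+X_{s,-1}).\tag{16}$$

If $y_s=y$, then $X_{s,y}$ is at most $G$ times the displacement from the new sample. Otherwise, the Cauchy–Schwarz inequality gives

$$X_{s,y}^2=C^2\Big(\sum_{a\in V_s}D(a)\Big)^2\le\frac{G^2}{k}\sum_{a\text{ stored}}D(a)^2,$$

where $D(a)$ is the displacement from $a$. The last sum runs over the whole buffer of class $y$ at trial $s$, so it does not depend on $V_s$.

Let $n_t$ count the arrivals of class $y$ through trial $t$, and let $\pi$ be the probability of that class. In both cases, the age satisfies

$$e^u\le1+\frac{n_T-n_s}{1+n_{s-1}}.$$

The numerator and denominator are independent, and $\mathbb E(1+n_{s-1})^{-1}\le1/(\pi s)$. Hence, $\mathbb Ee^u\le T/s$. Conditioning on the labels and applying Theorem 1 with $p=2$ gives

$$\mathbb EX_{s,y}^2\le c'G^2\,(N/k)\,(T/s)\,\delta^2$$

for a universal $c'$. By Chebyshev's sum inequality,

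$$\sum_{s=1}^Tw_s\sqrt{T/s}\le\frac1T\sum_{s=1}^T\sqrt{T/s}\le2.$$

Applying Minkowski's inequality to (16) proves (8).

For (9), we use the standard follow-the-leader argument for strongly convex losses (cf. [5]). Put $F_t(f)=\frac12\|f\|^2+\langle g_t,f\rangle$. Since $g_t$ is a subgradient of the hinge terms at $f_{t-1}$,

$$\hat{\mathcal L}_t(f_{t-1})-\hat{\mathcal L}_t(f)\le F_t(f_{t-1})-F_t(f).$$

When $\eta_t=1/t$, the function $\bar f_t$ minimizes $F_1+\cdots+F_t$. The value of this sum at $\bar f_{t-1}$ exceeds its minimum by $\frac t2\|\bar f_t-\bar f_{t-1}\|^2$. Also, $f_t$, $\bar f_t$, and $g_t$ have norms at most $2G$. Telescoping gives

$$\sum_{t=1}^TF_t(\bar f_{t-1})-\min_f\sum_{t=1}^TF_t(f)=\sum_{t=1}^T\frac{\|\bar f_{t-1}+g_t\|^2}{2t}\le8G^2(1+\ln T).$$

Finally, $F_t$ is $4G$-Lipschitz on the ball of radius $2G$. Replacing $\bar f_{t-1}$ by $f_{t-1}$ costs at most $4G\Delta_{t-1}$, and (8) completes the proof. $\square$

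## Appendix F
## Proof of Theorem 4

*Proof:* *1) Above the Threshold:* Put $\kappa=(\beta+\beta^*)/2$. A deposit from trial $s$ has age at most $(T-s)/N$. Bound the sum over $V_s$ by the sum over the buffer, and apply Theorem 1 with $p=1$. This gives

$$\mathbb EX_{s,y}\le c_{1,\kappa}\,G\,(N/k)\,e^{\kappa(T-s)/N}\delta.$$

The claim follows from (16) and

$$\sum_{i\ge0}\eta(1-\eta)^ie^{\kappa i/N}\le\frac{\eta}{1-e^{-(\eta-\kappa/N)}}\le1+\frac{\beta}{\beta-\kappa}.$$

*2) Below the Threshold:* We must show that the displacements do not cancel. Choose $\pi\in(0,1/2)$ with $\beta':=\beta/(1-\pi)<\beta^*$. The positive class has probability $\pi$ and is concentrated at the origin. The negative class has the distribution of Appendix D. Fix $u>0$, and put

$$n_0=\lceil2N/\pi\rceil,\qquad T=\Big\lfloor\frac{n_0+(u+4)N}{1-\pi}\Big\rfloor.$$

Take $R$ so that $RN\ge T$.

Let $\rho$ be the diameter of the set of features. Choose $\sigma$ small enough that also $G\rho^2<1$. The buffers have equal absolute weight, so $\|f_t\|\le G\rho$, and every hinge term is positive. With probability tending to one, the positive buffer is full by negative step $n_0$. Each later negative sample then receives a deposit of size $\eta G$ on arrival.

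Among the negative items of depth $1$ with indices in $(n_0,n_0+3N]$, let $a^*$ have the smallest mark. The event $a^*\in(n_0+N,n_0+2N]$ has limiting probability at least $1/4$. In the Poisson limit, it is independent of the later waiting times of the walk from $a^*$.

On this event and $\mathcal G$, every cloud item with index in $[a^*-N,a^*)$ passes its weight to $a^*$. These deposits travel together from then on. The number of tree items is bounded in probability, and there are $n_0+(u+4)N+o_P(N)$ negative arrivals by trial $T$. The combined absolute weight of these deposits at trial $T$ is therefore at least

$$\beta Ge^{-\beta'(u+4)}-o_P(1).$$

With probability tending to one, between $uN$ and $(u+3)N$ negative steps follow the removal of $a^*$. Under the coupling of Appendix D, if $J_{u+3}<h$, the combined weight ends at a node $v$ of depth $j\ge J_u$.

Consider the function $\chi(\mathbf x)=\langle\mathbf x,\mathbf e_v\rangle e^{-|\mathbf x|^2/2}$. The power series of the Gaussian kernel shows that it has norm one in $\mathcal H$. It is nonnegative on the data, vanishes on the cloud and at the origin, and is at least $\sigma2^{j/2}/2$ at $v$ when $\sigma$ is small.

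Each item receives discounted deposits of total size at most $\eta G+G/k=O(1/N)$. Thus, $\langle\bar f_T,\chi\rangle=o_P(1)$. All contributions to $\langle f_T,\chi\rangle$ have the same sign. Using $\Delta_T\ge|\langle f_T-\bar f_T,\chi\rangle|$, we obtain

$$\liminf_{N\to\infty}\mathbb E\Delta_T\ge\frac{\beta G\sigma}{2}\,e^{-\beta'(u+4)}\Big(\frac14\,\mathbb E\big[2^{J_u/2}\,\mathbb I[J_{u+3}<h]\big]-2\epsilon\,2^{h/2}\Big).$$

By (15), the bracket is at least $e^{\beta^*u}/5$ when $h$ is large and $\epsilon$ is then small. Since $\delta\le3\sigma$,

$$\liminf_{N\to\infty}\frac{\mathbb E\Delta_T}{G\delta}\ge\frac{\beta e^{-4\beta'}}{30}\,e^{(\beta^*-\beta')u}.$$

The right side is unbounded in $u$.

*3) Vanishing Rates:* Call a block $Y_1,\ldots,Y_{2N}$ of consecutive items of one class *greedy* if, for each $i<2N$, the nearest item to $Y_i$ among $Y_{i+1},\ldots,Y_{2N}$ is $Y_{i+1}$. Given $Y_1$ and the unordered set of the other items, exactly one order is greedy. By exchangeability, a block is greedy with probability $1/(2N-1)!$.

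When $Y_N$ has been stored, all earlier deposits in that class lie on $Y_1,\ldots,Y_N$. In a greedy block, each of these items passes its weight to its successor. All those deposits therefore reach $Y_{N+1}$, and they never separate again.

Disjoint blocks are independent. Hence, the probability that the last $r$ trials contain a greedy block of each class tends to one as $r\to\infty$, uniformly in $T\ge r$. On that event, the absolute weight outside the heaviest support vector of each buffer is at most $2G\sum_{t=T-r+1}^T\eta_t$. Otherwise, it is at most $2G$. Let $T\to\infty$ and then $r\to\infty$. $\square$
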